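# Worst Case Profit at the Stationary Points of the Overbooking Problem over a Hub and Spoke Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how much profit can be lost at a stationary point of the joint capacity allocation and overbooking problem, when the requests are Poisson and the denied boardings minimize the total penalty cost. If the decision variables are the bid prices of the flight legs, then no guarantee is possible. On two legs, the stochastic approximation algorithm of Kunnumkal and Topaloglu, run with a steep acceptance function and small steps, can stay forever at an arbitrarily negative expected profit. If each itinerary has its own acceptance probability, then every stationary point on a hub and spoke network earns at least $1/16$ of the profit of the best static policy. We determine the worst case fraction on these networks in three regimes. It is exactly $1/4$ when all capacities are one. It tends to $1/2$ as the smallest capacity grows. Over the networks with capacities at least $c$, it tends to $2^{-1-1/c}$ as the ratios of fares to penalty costs tend to zero. One family of examples with four legs gives the upper bound in all three regimes.

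---

A common way to control an airline network is to fix a class of policies and tune its parameters by following simulated gradients of the expected profit. Kunnumkal and Topaloglu (2011) develop this approach for overbooking. Their policies accept a request with a probability that depends on the difference between its fare and the bid prices of its legs, and they prove that every limit point of their algorithm is stationary. They point out that the expected profit is not concave, so their result is silent on the quality of the limit. In their experiments on hub and spoke networks, however, different starting points lead to nearly the same profit. It is natural to ask how far their convergence result can be strengthened into a performance guarantee.

A gradient method can stop at a poor policy for two reasons. The first is the parameterization. One bid price controls many itineraries, so it may be impossible to close an unprofitable itinerary without first closing a profitable one. We can remove this difficulty by giving each itinerary its own acceptance probability, and doing so requires no additional evaluations of the penalty cost. The second reason lies in the problem itself. When two legs carry the same passengers, they overflow together and one denied boarding relieves both. A small amount of traffic on other itineraries disturbs this alignment and loses money, even when a complete switch to those itineraries would be profitable. We show that the first difficulty can be arbitrarily costly, whereas the second one costs a constant factor on hub and spoke networks.

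Our contributions are as follows. Throughout, the requests are Poisson, the fares do not exceed the penalty costs, the denied boardings minimize the total penalty cost and the benchmark is the best static policy. 1) We give an example with two legs where the expected profit has an arbitrarily negative local maximum in the bid prices, provided that the acceptance function is steep enough. With small steps, the algorithm of Kunnumkal and Topaloglu (2011) is trapped with high probability from the starting point that they use. 2) With itinerary level acceptance probabilities, capacities $c$ and $L$ legs per itinerary, we construct strict local maxima whose share of the optimal profit is asymptotically at most $L^{-1-1/c}$. 3) For hub and spoke networks, we prove a guarantee for all stationary points that is independent of the network size and the demand. It matches the construction when the capacities are all one, when they grow large and when the penalty costs grow large relative to the fares. 4) For arbitrary networks with unit capacities and at most $L$ legs per itinerary, we show that the worst case share lies between $1/(4L^2)$ and $1/L^2$.

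Section 1 discusses earlier work and Section 2 gives the model. Section 3 contains the examples. Section 4 bounds the marginal value of a seat, and Section 5 uses this bound to prove the guarantees. Section 6 shows that a stochastic approximation algorithm attains them, and Section 7 concludes.

## 1 Review of Related Literature

Stochastic gradient methods for network revenue management are developed by van Ryzin and Vulcano (2008) for protection levels and by Topaloglu (2008) for bid prices. Karaesmen and van Ryzin (2004) and Kunnumkal and Topaloglu (2011) use such methods for overbooking. The convergence results in these papers concern stationary points. Chen, He, Hu and Ye (2022) obtain global convergence for objective functions that become convex after a change of variables, and they apply their method to booking limits. Our examples have strict local maxima that are not global, so our problem has no such reformulation in general.

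Another line of work designs policies that are asymptotically optimal as the demands and capacities grow. Examples are Kunnumkal, Talluri and Topaloglu (2012) for networks and Freund and Zhao (2022) for a single leg. Our question is different, as we bound the profit of every point at which a gradient method may stop. We are not aware of an earlier guarantee of this kind for overbooking with connecting itineraries.

The closest results come from outside revenue management. Dughmi, Roughgarden and Yan (2011) show that the expected weighted rank of a Poisson sample from a matroid is concave in the Poisson means. This result covers a single leg, and we use their discrete Hessian argument in Lemma 4. The boarding problem on a hub and spoke network is a weighted bipartite $b$-matching problem, for which concavity fails. Freund, Martin and Zhao (2024) study the expected size of a maximum matching, net of a linear cost, over a family of random graphs with two parameters. They report numerical examples where local optimization earns less than a tenth of the optimal profit. Hassani, Soltanolkotabi and Karbasi (2017) show that the stationary points of a monotone continuous function with diminishing returns attain half of the optimal value. Our profit function is neither monotone nor submodular, but we follow their plan of proving one first order inequality and applying it to both stationary points and gradient iterates.

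We also use two classical tools, for which we include short proofs. The exchange properties in Lemma 3 go back to Shapley (1962) and Gale and Politof (1981), and the inequality for three passengers is the gross substitutes condition of Reijnierse, van Gellekom and Potters (2002). Lemma 6 is a Poisson version of the easy direction of the feasibility condition of Border (1991).

## 2 Problem Formulation

We use the model of Kunnumkal and Topaloglu (2011) with the penalty cost from their experiments. There is a finite set of legs, and leg $i$ has integer capacity $c_i\ge1$. Each itinerary $j$ in a finite set $\mathcal J$ uses one seat on each leg in a nonempty set $\mathcal L_j$. Its fare $f_j$ and denied boarding penalty $\gamma_j$ satisfy $0<f_j\le\gamma_j$. We say that the network is *hub and spoke* if its legs can be divided into inbound and outbound legs so that each itinerary uses at most one leg of each kind.

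Requests arrive according to independent Poisson processes, reservations show up independently and no-shows are refunded. A *static policy* accepts each request for an itinerary with a fixed probability. We call a reservation that shows up a *passenger* and let $S$ be the set of passengers. Under a static policy, the numbers of passengers for the different itineraries are independent Poisson random variables. We identify the policy with their vector of means $\mu\in\mathcal M=\prod_j[0,\bar\mu_j]$, where $\bar\mu_j>0$ is the mean when all requests are accepted.

The *weight* of a passenger $a$ is the penalty $\gamma_a$ of its itinerary. A *plan* is a subset of $S$ that respects the capacities, and $W(S)$ is the largest total weight of a plan. The smallest total penalty cost is $\sum_{a\in S}\gamma_a-W(S)$, so the profit and its expectation are
$$V(S)=\sum_{a\in S}(f_a-\gamma_a)+W(S),\qquad F(\mu)=\mathbb E\{V(S)\}.$$
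Kunnumkal and Topaloglu (2011) truncate the penalty cost at a large constant for technical reasons. We do not truncate it. We let $F^*=\max_{\mu\in\mathcal M}F(\mu)$, which is positive. A point $\mu\in\mathcal M$ is *stationary* if $\nabla F(\mu)\cdot(\eta-\mu)\le0$ for all $\eta\in\mathcal M$.

We write $S+j$ for $S$ with one new passenger for itinerary $j$. For a bounded function $\phi$ of the passenger counts, the form of the Poisson probabilities gives
$$\frac{\partial}{\partial\mu_j}\mathbb E\{\phi(S)\}=\mathbb E\{\phi(S+j)-\phi(S)\},\qquad \mu_j\,\mathbb E\{\phi(S)\}=\mathbb E\Big\{\sum_{a\in S\text{ for itinerary }j}\phi(S-a)\Big\}.\tag{1}$$
For a set of legs $I$, let $\tau(I)$ be the decrease in $W(S)$ when we remove one seat from each leg in $I$, and let $\tau_i=\tau(\{i\})$. Since $W(S+j)-W(S)=[\gamma_j-\tau(\mathcal L_j)]^+$, we have
$$\frac{\partial F(\mu)}{\partial\mu_j}=f_j-m_j,\qquad\text{where } m_j=\mathbb E\{\min(\gamma_j,\tau(\mathcal L_j))\}.\tag{2}$$

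The randomized policy with bid prices $x$ is the static policy $\mu_j(x)=\bar\mu_j\,\theta(f_j-\sum_{i\in\mathcal L_j}x_i)$. Kunnumkal and Topaloglu (2011) take $\theta$ to be the distribution function with density $\dot\theta(h)=\frac\zeta2e^{-\zeta|h|}$. Their algorithm samples $S^k$ under $\mu(x^k)$ and sets
$$x_i^{k+1}=x_i^k+\sigma^k\,\Psi_i^k,\qquad \Psi_i^k=\sum_{j:\,i\in\mathcal L_j}\bar\mu_j\,\dot\theta\Big(f_j-\sum_{l\in\mathcal L_j}x_l^k\Big)\,[V(S^k)-V(S^k+j)].\tag{3}$$
Here $\Psi^k$ is a bounded and unbiased estimate of the gradient of $F(\mu(\cdot))$ at $x^k$. We take the step sizes $\sigma^k\ge0$ to be deterministic.

Finally, for a Poisson random variable $N$ with mean $t$, we define
$$Q_c(t)=\mathbb P\{N\ge c\},\qquad G_c(t)=1-Q_c(t),$$
$$B_c(t)=\mathbb E\{\min(N,c)\}=\int_0^tG_c,\qquad P_c(t)=\mathbb E\{[N-c]^+\}=\int_0^tQ_c.$$
We omit the subscript when the capacity is clear.

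## 3 Examples with Poor Local Maxima

The next proposition rules out any performance guarantee for the local maxima in the bid prices. The starting point follows the rule of Kunnumkal and Topaloglu (2011), which sets the bid price of a leg to its lowest local fare.

**Proposition 1** *For any integer $c\ge1$ and any $D>0$, there is a hub and spoke instance with two legs of capacity $c$ and a common penalty cost such that the following statements hold for all large enough $\zeta$.*

*(a) Some bid prices have positive expected profit, but $F(\mu(\cdot))$ has a local maximum with value at most $-D$.*

*(b) For any $\delta>0$, if $\sum_k[\sigma^k]^2$ is small enough and $x^1$ consists of the lowest local fares, then with probability at least $1-\delta$ the iterates in (3) satisfy $F(\mu(x^k))\le-D$ for all $k$.*

**Proof** Choose $\Lambda$ such that $Q_c(\Lambda/2)\ge3/4$ and $200c-10\Lambda\le-D$. Leg 1 is inbound, leg 2 is outbound, all penalty costs are 100 and the itineraries are as follows.

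| $j$ | $\mathcal L_j$ | $f_j$ | $\bar\mu_j$ |
|---|---|---|---|
| 1 | $\{1\}$ | 50 | $\Lambda$ |
| 2 | $\{2\}$ | 10 | $\Lambda$ |
| 3 | $\{2\}$ | 80 | $\Lambda$ |
| 4 | $\{1,2\}$ | 100 | $1/4$ |

Since $\tau_1=0$ when nobody uses leg 1, we have $m_1\le100(\mu_1+\mu_4)$. Thus $F(1/4,0,0,0)>0$ by (2), and bid prices can approach this policy by letting $x_2\to\infty$. On the other hand, in the box $\mathcal B=[45,55]\times[5,35]$ we have $\mu_3(x)\ge\Lambda/2$, so that $F(\mu(x))\le200c-20\mu_3(x)\le-D$.

Letting $h_j=f_j-\sum_{i\in\mathcal L_j}x_i$, we have
$$\frac{\partial F(\mu(x))}{\partial x_i}=-\frac\zeta2\sum_{j:\,i\in\mathcal L_j}\bar\mu_j\,e^{-\zeta|h_j|}\,(f_j-m_j),$$
with $|f_j-m_j|\le100$. On each side of $\mathcal B$, one term of the relevant sum has a strictly smallest $|h_j|$ and a coefficient that is bounded away from zero. This term determines the sign for large $\zeta$.

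- If $x_1=45$, then $h_1=5$ and $h_4\ge20$. A new passenger adds nothing to $W$ when $c$ passengers for the same itinerary are present. Since $\mu_1\ge\Lambda/2$, we get $m_1\ge75$, and the derivative in $x_1$ is positive.
- If $x_1=55$, then $h_1=-5$ and $h_4\ge10$. For large $\zeta$, we have $\mu_1\le1/20$ and $m_1\le30$, so the derivative in $x_1$ is negative.
- If $x_2=5$, then $h_2=5$, $h_3=75$ and $h_4\ge40$. As in the first case, $m_2\ge75$, so the derivative in $x_2$ is positive.
- If $x_2=35$, then $10\le h_4\le20$, $h_2=-25$ and $h_3=45$. Since $f_4-m_4\ge100\,\mathbb P\{S=\emptyset\}\ge100\,e^{-3\Lambda-1}$, the derivative in $x_2$ is negative.

Therefore, the gradient points strictly inward on each side. The maximum over $\mathcal B$ is attained in the interior, which proves (a).

For (b), continuity gives $r\in(0,5)$ such that the four signs persist at the points of $\mathcal B$ within distance $r$ of the corresponding sides. Let $|\Psi_i^k|\le b$, and consider the martingale formed by the partial sums of $\sigma^k[\Psi_i^k-\partial F(\mu(x^k))/\partial x_i]$. By Doob's inequality, its absolute value ever reaches $r/4$ with probability at most $16b^2\sum_k[\sigma^k]^2/r^2$. If $\sum_k[\sigma^k]^2$ is small enough, then $\sigma^kb\le r/2$ for all $k$, and with probability at least $1-\delta$ both martingales stay in $(-r/4,r/4)$.

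On this event, suppose that the iterates leave $\mathcal B$, and consider a side that they cross at the first exit. Since $x^1=(50,10)$, there is a last earlier iterate at distance at least $r$ from this side. The step from that iterate moves at most $r/2$ toward the side. The later steps up to the exit have inward drift, so together they move less than $r/2$ toward it. This is a contradiction. $\square$

Part (b) covers the step sizes $\sigma^k=a/(40+k)$ with small $a>0$, which satisfy the step size conditions of Kunnumkal and Topaloglu (2011). In the example, raising $x_2$ would eventually stop the losses from itinerary 3, but it first closes itinerary 4. The next proposition gives local maxima that remain even when we can adjust each $\mu_j$ separately.

**Proposition 2** *For any integers $L\ge2$ and $c\ge1$, and any $\rho\in(0,1]$ and $\epsilon>0$, there is an instance with capacities $c$, $L$ legs per itinerary, a common penalty cost and $f_j\le\rho\gamma_j$ for all $j$, in which $F$ has a strict local maximum $\mu$ over $\mathcal M$ with*
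$$F(\mu)\le(L^{-1-1/c}+\epsilon)\,F^*.$$
*For $L=2$, the network is hub and spoke and has four legs.*

**Proof** The legs are the cells of an $L\times L$ grid, and the itineraries are its rows and columns. For $L=2$, the diagonal cells are the inbound legs. All penalty costs are one. The rows have fare $z\in(0,1)$ and the columns have fare $z'<1-(1-z)^L$. All $\bar\mu_j$ exceed both $Q^{-1}(z)$ and $Q^{-1}(z')$.

If we accept only rows, then they do not interact, and a row with mean $t$ earns $\int_0^t(z-Q)$. This is uniquely maximized at $t=Q^{-1}(z)$, with value $H(z)=\int_0^zQ^{-1}(u)\,du$. Let $\mu$ give this mean to each row and zero to each column. Then $F(\mu)=L\,H(z)$, while accepting only columns shows that $F^*\ge L\,H(z')$.

A column meets every row. Under $\mu$, a new column passenger therefore raises $W$ by one if every row has fewer than $c$ passengers, and by zero otherwise. By (2), the derivative of $F$ with respect to a column is $z'-[1-(1-z)^L]<0$, and it stays negative near $\mu$. From any nearby point, setting the columns to zero and then resetting the rows strictly improves the profit, unless the point is $\mu$ itself. Thus $\mu$ is a strict local maximum.

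Take $z'=(1-z)[1-(1-z)^L]$ and let $z\to0$, so that $z'/z\to L$. Since $Q(t)\sim t^c/c!$ as $t\to0$, the function $H(z)$ is asymptotic to a constant times $z^{1+1/c}$. Hence $H(z)/H(z')\to L^{-1-1/c}$. $\square$

The effect does not require extreme fares. For fixed $z$, the law of large numbers gives $H(z)/c\to z$ as $c\to\infty$. With $L=2$, $z=0.1$ and $z'=0.18$, the share earned by the local maximum is asymptotically at most $5/9$.

## 4 Marginal Value of a Seat

We now show that Proposition 2 describes the worst case for hub and spoke networks in several regimes. The central quantity is $R(\mu)=F(\mu)-\mu\cdot\nabla F(\mu)$. Let $M$ be an optimal plan for $S$. Removing a passenger outside $M$ does not change $W$, so (1) yields
$$R(\mu)=\mathbb E\Big\{\sum_{a\in M}\pi_a\Big\},\qquad\text{where }\pi_a=\gamma_a-[W(S)-W(S-a)]\ge0.\tag{4}$$
In auction terms, $R(\mu)$ is the expected Vickrey revenue from selling the seats to the passengers. This section shows that if the marginal values $\tau_i$ are large, then so is $R(\mu)$.

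**Lemma 3** *On a hub and spoke network, the following statements hold for every $S$.*

*(a) If $i$ is inbound and $k$ is outbound, then $\tau(\{i,k\})\le\tau_i+\tau_k$.*

*(b) For each leg $i$, the matrix $\Delta_{jl}=W(S+j)+W(S+l)-W(S+j+l)-W(S)$, indexed by the itineraries that use leg $i$, is positive semidefinite.*

**Proof** Form a directed graph with a root and one node for each leg. There is an arc from the root to each inbound leg and from each outbound leg to the root, with the capacity of the leg. Each passenger is an arc of capacity one from its inbound leg to its outbound leg, where the root replaces a missing leg. Plans correspond to feasible integer circulations.

For two plans $M$ and $M'$, the difference $M'-M$ decomposes into unit flows around simple cycles, each of which agrees in sign with $M'-M$ on all of its arcs. To *exchange* a cycle is to add it to $M$ and subtract it from $M'$. This preserves the sum of the two weights, and on each arc the new flows lie between the old ones.

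For (a), let $M$ and $M'$ be optimal after removing a seat from $i$ and from $k$, respectively. It suffices to find two plans with the same total weight, one of which leaves a seat empty on both legs. If $M'$ leaves a seat empty on $i$, then we are done. Otherwise, some cycle leaves the root along the capacity arc of $i$. As the cycle is simple, it can use the capacity arc of $k$ only to enter the root. Exchanging it lowers the load of $M'$ on $i$ and does not raise its load on $k$.

For (b), let $a$, $b$ and $d$ be distinct new passengers that use leg $i$, and let $E$ be $\emptyset$ or $\{d\}$. We claim that
$$W(S+a+b)+W(S+E)\le\max\{W(S+b)+W(S+E+a),\ W(S+a)+W(S+E+b)\}.$$
Let $M$ and $M'$ attain the two terms on the left. The claim is immediate unless $M$ contains both $a$ and $b$. In that case, the arcs $a$ and $b$ have the same orientation at node $i$ and the same sign in $M'-M$, so they lie on different cycles. At most one of these cycles contains $d$, and exchanging one that does not contain $d$ proves the claim.

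The two choices of $E$ give $\Delta_{jl}\ge0$ and $\Delta_{jl}\ge\min(\Delta_{jp},\Delta_{pl})$ for all $j,l,p$, which need not be distinct. For each $u\ge0$, the relation $\Delta_{jl}>u$ is thus symmetric and transitive. Its indicator matrix is block diagonal, with blocks of all ones or all zeros, and so is positive semidefinite. Integrating over $u$ gives $\Delta$. $\square$

Let $S^{-i}$ be the passengers that do not use leg $i$, and let $\mathbb E_i$ denote expectation conditional on $S^{-i}$. Define
$$R_i=\mathbb E_i\Big\{W(S)-W(S^{-i})-\sum_{a\in S\setminus S^{-i}}[W(S)-W(S-a)]\Big\}.$$

**Lemma 4** *On a hub and spoke network, we have $\sum_i\mathbb E\{R_i\}\le2R(\mu)$. Furthermore, for each leg $i$ and any finite collection of pairs $(g_l,\nu_l)$ of nonnegative numbers,*
$$\sum_l\nu_l\,\mathbb E_i\{\min(g_l,\tau_i)\}\le R_i+\int_0^\infty P_{c_i}\Big(\sum_{l:\,g_l>u}\nu_l\Big)\,du.\tag{5}$$

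**Proof** The difference $W(S)-W(S^{-i})$ is at most the weight of the passengers in $M$ that use leg $i$. The expression inside $R_i$ is therefore at most the sum of $\pi_a$ over these passengers. Each passenger uses at most two legs, so (4) gives the first statement.

For (5), fix $S^{-i}$ and add artificial itineraries that use only leg $i$ and have weights $g_l$. The network is still hub and spoke. Let $\omega(\mu,\nu)$ be the conditional expectation of $W(S)-W(S^{-i})$ when the original itineraries through $i$ have means $\mu$ and the artificial ones have means $\nu$. Applying (1) twice shows that the Hessian of $\omega$ is the expectation of $-\Delta$, so $\omega$ is concave by Lemma 3. The tangent plane at $(\mu,0)$ and (1) give
$$\omega(0,\nu)\le R_i+\sum_l\nu_l\,[\,g_l-\mathbb E_i\{\min(g_l,\tau_i)\}\,].$$
When only artificial passengers use leg $i$, we board the $c_i$ heaviest. Hence
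$$\omega(0,\nu)=\int_0^\infty B_{c_i}\Big(\sum_{l:\,g_l>u}\nu_l\Big)\,du=\sum_l\nu_lg_l-\int_0^\infty P_{c_i}\Big(\sum_{l:\,g_l>u}\nu_l\Big)\,du.$$
Combining the two displays gives (5). $\square$

## 5 Performance Guarantee for the Stationary Points

We say that $\kappa\in[0,1]$ is a *valid factor* for an instance if for each $\eta\in\mathcal M$ there exists $\eta^\circ\in\mathcal M$ such that
$$\kappa F(\eta)\le F(\mu)+\nabla F(\mu)\cdot(\kappa\eta^\circ-\mu)\qquad\text{for all }\mu\in\mathcal M.\tag{6}$$
Since $\kappa\eta^\circ\in\mathcal M$, every stationary point then satisfies $F(\mu)\ge\kappa F^*$. We need two more lemmas to obtain valid factors. The first one is proved in Appendix A.

**Lemma 5** *The function $n_c(t)=\dfrac{Q_c'(t)\,B_c(t)}{Q_c(t)\,G_c(t)}$ satisfies $n_c(t)\ge\sqrt c$ for all $t>0$, and $n_c(t)\to c$ as $t\to0$.*

The second lemma concerns the comparison policy $\eta$. In sums weighted by $\eta$, we ignore the itineraries with $\eta_j=0$. Fix a rule that selects an optimal plan. Under policy $\eta$, let $\eta_j\beta_j$ be the expected number of boarded passengers for itinerary $j$, and let $d_j=1-\beta_j$. By (2), for any $\mu$,
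$$F(\eta)=\sum_j\eta_j(f_j-\gamma_jd_j)=\eta\cdot\nabla F(\mu)+\sum_j\eta_j(m_j-\gamma_jd_j),\tag{7}$$
where $m_j$ is computed under $\mu$.

**Lemma 6** *Let $A$ be a set of itineraries that share a leg of capacity $c$. There is a unique $y_A\ge0$ with $B_c(y_A)=\sum_{j\in A}\eta_j\beta_j$. Every continuous, convex and nondecreasing $\phi$ on $[0,1]$ with $\phi(0)=0$ satisfies*
$$\sum_{j\in A}\eta_j\,\phi(\beta_j)\le\int_0^{y_A}\phi(G_c(t))\,dt.$$

**Proof** At most $c$ passengers from $A$ board, so $\sum_{j\in A}\eta_j\beta_j\le B(\sum_{j\in A}\eta_j)$. Since $B$ is continuous and strictly increasing, $y_A$ exists and $y_A\le\sum_{j\in A}\eta_j$. For $u\ge0$, apply this observation to $A'=\{j\in A:\beta_j>u\}$ to get
$$\sum_{j\in A}\eta_j[\beta_j-u]^+\le B(y_{A'})-u\,y_{A'}=\int_0^{y_{A'}}(G-u)\le\int_0^{y_A}[G-u]^+.$$
The function $\phi$ is a nonnegative mixture of the functions $[\,\cdot-u]^+$. $\square$

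The next proposition is our main inequality.

**Proposition 7** *Consider the hub and spoke instances with $c_i\ge c$ for all $i$ and $f_j\le\rho\gamma_j$ for all $j$, where $\rho\in(0,1]$. With $n=\sqrt c$, the number*
$$\kappa=\tfrac12\,(1-2s\rho)\,s^{1/n}$$
*is a valid factor for every $s\in(0,1/2]$. The same is true for any $n\in(0,c)$, provided that $\rho$ is below a positive threshold that depends only on $n$ and $c$.*

**Proof** Obtain $\eta^\circ$ from $\eta$ by setting the components with $d_j>\rho$ to zero. These itineraries contribute negative terms to the first sum in (7). For a given $\mu$, let $T=\{j:\eta_j^\circ>0,\ m_j>\gamma_jd_j\}$. Then
$$F(\eta)\le\eta^\circ\cdot\nabla F(\mu)+\sum_{j\in T}\eta_j(m_j-\gamma_jd_j),$$
so it suffices to show that
$$\kappa\sum_{j\in T}\eta_j(m_j-\gamma_jd_j)\le R(\mu).\tag{8}$$

First, we divide each term among the legs. For $0\le d\le m\le1$, $d\le\rho$ and $0\le v\le1$, expanding both sides shows that
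$$(1-d)(m-vd)-(1-v\rho)(m-d)=(1-v)\,d\,(1-m)+v\,(\rho-d)(m-d)\ge0.$$
We use this with $m=m_j/\gamma_j$, $d=d_j$ and $v=2s$. Lemma 3(a) and $|\mathcal L_j|\le2$ then give, for $j\in T$,
$$(1-2s\rho)(m_j-\gamma_jd_j)\le\beta_j(m_j-2s\gamma_jd_j)\le\beta_j\sum_{i\in\mathcal L_j}\big[\mathbb E\{\min(\gamma_j,\tau_i)\}-s\gamma_jd_j\big].\tag{9}$$

Second, fix a leg $i$ and use its capacity in $Q$, $G$, $B$ and $P$. Let $T_i$ be the itineraries in $T$ that use it. Take $A\subseteq T_i$ and write $y=y_A$. Lemma 6 with $\phi(\beta)=\beta^2$ gives
$$\int_0^yQ\,G=B(y)-\int_0^yG^2\le\sum_{j\in A}\eta_j\beta_jd_j\le\rho\,B(y).\tag{10}$$
We claim that $n_{c_i}(t)\ge n$ on $(0,y]$. Lemma 5 gives this directly when $n=\sqrt c$, and also when $n<c$ and $c_i\ge c^2$. Only the finitely many capacities with $c\le c_i<c^2$ remain. For each of them, $\int_0^yQG/B(y)$ is a positive and increasing function of $y>0$, so (10) forces $y$ to be small when $\rho$ is small. The claim then follows from the limit in Lemma 5.

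By the claim, $Q/B^n$ is nondecreasing on $(0,y]$. Let $\alpha=s^{1/n}$. For $t\in(0,y]$, choose $t'\le t$ with $B(t')=\alpha B(t)$. Since $B(t')\le t'$, we get $Q(\alpha B(t))\le Q(t')\le\alpha^nQ(t)=s\,Q(t)$. Together with (10), this yields
$$P\Big(\alpha\sum_{j\in A}\eta_j\beta_j\Big)=\alpha\int_0^yQ(\alpha B(t))\,G(t)\,dt\le\alpha s\sum_{j\in A}\eta_j\beta_jd_j.\tag{11}$$

Third, apply (5) to the pairs $(\gamma_j,\alpha\eta_j\beta_j)$ for $j\in T_i$. Bound the integrand by (11) with $A=\{j\in T_i:\gamma_j>u\}$ and take expectations. We obtain
$$\alpha\sum_{j\in T_i}\eta_j\beta_j\big[\mathbb E\{\min(\gamma_j,\tau_i)\}-s\gamma_jd_j\big]\le\mathbb E\{R_i\}.\tag{12}$$
Adding (12) over the legs and using (9) and $\sum_i\mathbb E\{R_i\}\le2R(\mu)$ proves (8). $\square$

Let $\kappa^*(c,\rho)$ be the infimum of $F(\mu)/F^*$ over all instances in Proposition 7 and all of their stationary points.

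**Proposition 8** *For all integers $c\ge1$ and all $\rho\in(0,1]$,*
$$\max\Big\{\frac1{16},\frac{1-\rho}4\Big\}\le\kappa^*(c,\rho)\le2^{-1-1/c}.$$
*Furthermore,*
$$\lim_{\rho\to0}\kappa^*(c,\rho)=2^{-1-1/c}\ \text{ for each }c,\qquad\lim_{c\to\infty}\kappa^*(c,\rho)=\frac12\ \text{ uniformly in }\rho.$$

**Proof** Local maxima are stationary, so the upper bound is Proposition 2 with $L=2$. The lower bounds follow from Proposition 7 with $n=\sqrt c\ge1$, using $s=1/4$ and $s=1/2$. For the first limit, take $s=1/2$, let $\rho\to0$ and then let $n\to c$. For the second limit, take $n=\sqrt c$ and $s=1/(2\sqrt c+2)$. This gives
$$\kappa^*(c,\rho)\ge\frac12\cdot\frac{\sqrt c}{\sqrt c+1}\,(2\sqrt c+2)^{-1/\sqrt c},$$
and the right side tends to $1/2$. $\square$

For example, if every leg has at least 100 seats, then the last bound shows that every stationary point earns at least one third of $F^*$. With unit capacities, we obtain the exact constant without taking a limit, and we can also treat arbitrary networks. The proof is in Appendix B.

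**Proposition 9** *Assume that all capacities are one.*

*(a) On hub and spoke networks, $1/4$ is a valid factor. The infimum of $F(\mu)/F^*$ over these instances and their stationary points is exactly $1/4$.*

*(b) On arbitrary networks with at most $L\ge2$ legs per itinerary and $f_j\le\rho\gamma_j$ for all $j$, where $\rho\in(0,1]$, the number $\max\{1/4,\,1-\rho\}/L^2$ is a valid factor. The corresponding infimum lies between this number and $1/L^2$.*

## 6 Stochastic Approximation Algorithm

The direction in (3) is assembled from the differences $V(S^k+j)-V(S^k)$ for all $j\in\mathcal J$. The following algorithm uses the same differences to update each itinerary separately. We write $\|\cdot\|$ for the Euclidean norm.

**Algorithm 1**
**Step 1.** Choose $\mu^1\in\mathcal M$ and the number of iterations $K$. Set $\sigma=\|\bar\mu\|/(\|\gamma\|\sqrt K)$ and $k=1$.
**Step 2.** Sample $S^k$ under $\mu^k$ and let $\Phi_j^k=V(S^k+j)-V(S^k)$ for all $j\in\mathcal J$.
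**Step 3.** Let $\mu^{k+1}$ be the projection of $\mu^k+\sigma\Phi^k$ onto $\mathcal M$.
**Step 4.** Stop if $k=K$. Otherwise, increase $k$ by one and return to Step 2.

**Proposition 10** *If $\kappa$ is a valid factor, then for every starting point,*
$$\frac1K\sum_{k=1}^K\mathbb E\{F(\mu^k)\}\ge\kappa F^*-\frac{\|\bar\mu\|\,\|\gamma\|}{\sqrt K}.$$

**Proof** We use the argument of Zinkevich (2003). Let $\eta$ be optimal and $y=\kappa\eta^\circ$. Projection does not increase the distance to $y$, and $|\Phi^k_j|\le\gamma_j$, so
$$2\sigma\,\Phi^k\cdot(y-\mu^k)\le\|\mu^k-y\|^2-\|\mu^{k+1}-y\|^2+\sigma^2\|\gamma\|^2.$$
Since $\mathbb E\{\Phi^k\mid\mu^k\}=\nabla F(\mu^k)$, inequality (6) shows that the left side has expectation at least $2\sigma[\kappa F^*-\mathbb E\{F(\mu^k)\}]$. Add over $k$ and use $\|\mu^1-y\|\le\|\bar\mu\|$. $\square$

Every randomized bid price policy with fixed bid prices is a static policy. The guarantee therefore also holds relative to the best such policy, for any choice of $\theta$.

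## 7 Conclusions

We examined how far the convergence result of Kunnumkal and Topaloglu (2011) can be strengthened. With bid prices on the legs, stationarity gives no bound on the loss, even on two legs. With one acceptance probability per itinerary, stationarity on a hub and spoke network guarantees a constant fraction of the optimal static profit. This fraction cannot exceed one half, however large the capacities are, and an example with four legs gives its exact value in three regimes.

Our bounds do not determine $\kappa^*(c,\rho)$ for fixed $c$ and $\rho$. In particular, we do not know whether the factor $1/4$ holds for all hub and spoke instances. For networks that are not hub and spoke, our guarantee requires unit capacities, and it remains open whether $L^{-1-1/c}$ is the right order in general. Finally, we do not analyze policies that are recomputed during the booking horizon.

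## A Appendix: Proof of Lemma 5

We have $Q'(t)=e^{-t}t^{c-1}/(c-1)!$. As $t\to0$, we also have $Q(t)\sim t^c/c!$, $B(t)\sim t$ and $G(t)\to1$, which gives the limit.

For the inequality, we compare the coefficients of $t^m/m!$ in the power series $e^{2t}Q'B$ and $e^{2t}QG$. Both vanish for $m<c$. For $m\ge c$, let $l=\min(c,m-c+1)$, so that $m\ge2l-1$. The two coefficients are, respectively,
$$l\binom m{c-1}=c\binom m{l-1}\qquad\text{and}\qquad\sum_{k=0}^{l-1}\binom mk.$$
For fixed $k\le l-1$, the ratio $\binom mk/\binom m{l-1}$ is nonincreasing in $m$. Comparing with $m=2l-1$ and using the standard bound $\binom{2l}l\ge4^l/(2\sqrt l)$, we obtain
$$\frac{\sum_{k=0}^{l-1}\binom mk}{\binom m{l-1}}\le\frac{4^{l-1}}{\frac12\binom{2l}l}\le\sqrt l\le\sqrt c.$$
Each coefficient of the first series is therefore at least $\sqrt c$ times that of the second. $\square$

## B Appendix: Proof of Proposition 9

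The upper bounds follow from Proposition 2, so we only establish the valid factors. With unit capacities, $\tau_i=W(S)-W(S^{-i})$ on any network. Define the *gain* of a passenger $a$ on leg $i$ as $W(S^{-i}+a)-W(S^{-i})$. Given $S^{-i}$, the gain depends only on the itinerary of $a$.

A plan contains at most one passenger on leg $i$. Thus $\tau_i$ is the largest gain and the expression inside $R_i$ is the second largest gain, where missing gains count as zero. Given $S^{-i}$, the number of gains above $u$ is Poisson, and it is zero with probability $X_i(u)=\mathbb P\{\tau_i\le u\mid S^{-i}\}$. Hence
$$R_i=\int_0^\infty h(X_i(u))\,du,\qquad\text{where }h(x)=1-x+x\ln x.\tag{13}$$

**Part (a).** For a bounded random variable $Y\ge0$ and $b\in[0,1]$, let
$$\ell_b(Y)=\min\big\{\mathbb E\{\xi Y\}:0\le\xi\le1,\ \mathbb E\{\xi\}=b\big\}=\int_0^\infty[\,b-\mathbb P\{Y\le u\}]^+\,du.$$
The minimum is attained by a function $\xi$ of $Y$ that selects its lowest values, and $\ell_b$ is monotone in $Y$. Let $Y_i(b)=\int_0^\infty[b-X_i(u)]^+du$, which is $\ell_b(\tau_i)$ computed conditionally on $S^{-i}$. We first show that
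$$m_j-\gamma_j(1-b^2)\le b\sum_{i\in\mathcal L_j}\mathbb E\{Y_i(b)\}\qquad\text{for all }b\in[1/2,1].\tag{14}$$
For any $\xi\in[0,1]$, we have $\min(\gamma_j,\tau(\mathcal L_j))\le\xi\,\tau(\mathcal L_j)+(1-\xi)\gamma_j$. It is therefore enough to find $\xi$ with mean $b^2$ such that $\mathbb E\{\xi\,\tau(\mathcal L_j)\}$ is at most the right side of (14). If $\mathcal L_j=\{i\}$, then $b$ times the minimizer for $Y_i(b)$ works.

Suppose that $\mathcal L_j=\{i,k\}$, and condition on the set $S^0$ of passengers that use neither leg. Let $Z_i=W(S^{-k})-W(S^0)$ and $Z_k=W(S^{-i})-W(S^0)$. Then
$$\tau(\{i,k\})=W(S)-W(S^0)=Z_i+\tau_k=Z_k+\tau_i,$$
so Lemma 3(a) gives $Z_i\le\tau_i$ and $Z_k\le\tau_k$. Given $S^0$, the variable $Z_i$ depends only on the passengers that use $i$ but not $k$, and so is independent of $S^{-i}$. Writing $z_i=\ell_b(Z_i)$, we obtain $z_i\le Y_i(b)$. Similarly, $z_k=\ell_b(Z_k)\le Y_k(b)$.

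Let $\xi_1$ be the minimizer for $z_i$, which is a function of $S^{-k}$. Let $\xi_2$ be the minimizer for $Y_k(b)$, so that $\mathbb E_k\{\xi_2\}=b$. The product $\xi_1\xi_2$ has mean $b^2$, and
$$\mathbb E\{\xi_1\xi_2(Z_i+\tau_k)\}=b\,z_i+\mathbb E\{\xi_1Y_k(b)\}\le b\,z_i+\mathbb E\{Y_k(b)\}-(1-b)\,z_k.$$
Let $\xi$ be the average of this product and the one obtained by interchanging $i$ and $k$. Since $b\ge1/2$,
$$\mathbb E\{\xi\,\tau(\{i,k\})\}\le\tfrac12\,\mathbb E\{Y_i(b)+Y_k(b)\}+(b-\tfrac12)(z_i+z_k)\le b\,\mathbb E\{Y_i(b)+Y_k(b)\}.$$
Averaging over $S^0$ proves (14).

Now let $b_j=\max(\sqrt{\beta_j},1/2)$. Since $\beta_j\le b_j^2$ and $m_j\le\gamma_j$, inequality (14) gives
$$m_j-\gamma_jd_j\le\frac{\beta_j}{b_j^2}\,[m_j-\gamma_j(1-b_j^2)]\le\sum_{i\in\mathcal L_j}\mathbb E\Big\{\int_0^\infty\phi_{X_i(u)}(\beta_j)\,du\Big\},\tag{15}$$
where $\phi_x(\beta)=[\beta-x\min(\sqrt\beta,2\beta)]^+$. This function is convex and nonnegative in $\beta$ and vanishes at zero, so it is also nondecreasing. Lemma 6 with $G_1(t)=e^{-t}$ gives, for each leg $i$,
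$$\sum_{j:\,i\in\mathcal L_j}\eta_j\,\phi_x(\beta_j)\le\int_0^1\frac{\phi_x(\beta)}\beta\,d\beta=\begin{cases}(1-x)^2&\text{if }1/2\le x\le1,\\[2pt]1-3x/2&\text{if }0\le x\le1/2.\end{cases}$$
Both expressions are at most $2h(x)$. For the first one, use $h(1)=h'(1)=0$ and $h''\ge1$ on $(0,1]$. For the second one, the convex function $2h(x)-1+3x/2$ has minimum value $1-2e^{-3/4}>0$.

Multiplying (15) by $\eta_j$, adding over $j$ and using (13) and Lemma 4, we get
$$\sum_j\eta_j(m_j-\gamma_jd_j)\le2\sum_i\mathbb E\{R_i\}\le4R(\mu).$$
By (7), this is (6) with $\kappa=1/4$ and $\eta^\circ=\eta$.

**Part (b).** We adapt the proof of Proposition 7. If $g_j$ is the gain of itinerary $j$ on leg $i$, then $\Delta_{jl}=\min([g_j-\tau_i]^+,[g_l-\tau_i]^+)$. This matrix is positive semidefinite by the last step in the proof of Lemma 3. Thus (5) holds on any network with unit capacities, and so does (12) with $n=1$ and $\alpha=s$.

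Write the weight of the passenger of $M$ on leg $i$ as $\tau_i+\delta_i$, taking this weight to be zero if the seat is empty. We have $\delta_i\ge0$. Dropping the passengers of $M$ on the legs in $\mathcal L_j$ shows that $\tau(\mathcal L_j)\le\sum_{i\in\mathcal L_j}(\tau_i+\delta_i)$. For $0<s\le1/L$, the argument for (9) with $v=Ls$ gives, for $j\in T$,
$$(1-Ls\rho)(m_j-\gamma_jd_j)\le\beta_j\sum_{i\in\mathcal L_j}\big[\mathbb E\{\min(\gamma_j,\tau_i)\}-s\gamma_jd_j+\mathbb E\{\delta_i\}\big].$$
Multiply by $s\eta_j$ and add over $j\in T$. Using (12) and $s\sum_{j\in T_i}\eta_j\beta_j\le1$, we obtain
$$s(1-Ls\rho)\sum_{j\in T}\eta_j(m_j-\gamma_jd_j)\le\sum_i\mathbb E\{R_i+\delta_i\}\le L\,R(\mu).$$
The last step follows from (4), because the expression inside $R_i$ plus $\delta_i$ equals $\pi_a$ for the passenger $a$ of $M$ on leg $i$, and equals zero if there is no such passenger. The choices $s=1/(2L)$ and $s=1/L$ give (8) with $\kappa=1/(4L^2)$ and $\kappa=(1-\rho)/L^2$, respectively. $\square$
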